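\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\cX{{\cal X}}
\def\XE{{\cal X}_{E_{ap}}}
\DeclareMathOperator{\cl}{cl}
\numberwithin{equation}{section}

\begin{document}

\title{\Large\bf THE EFFICIENT SOLUTION SET OF THE PIECEWISE CONVEXIFICATION PROBLEM CAN BE EMPTY: COUNTER-EXAMPLES AND SHARP THRESHOLDS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This paper answers a question of Zhu, Tang and Yang on piecewise convexification for multi-objective problems with box constraints. Their method bisects the box $t$ times, collects the efficient solutions of the $\alpha$BB relaxations on all sub-boxes, and keeps those that are nondominated for the original objectives. They left open whether the resulting set is always non-empty. For their bisection rule and their exact $\alpha$BB parameters, we construct three quartic polynomials in three variables for which it is empty for every $t\geq1$. None of these three numbers can be lowered. The set is never empty if at most two objectives are non-convex, or if all objectives are polynomials of degree at most three. For real-analytic objectives of two variables, it is non-empty for all large $t$ and approximates the whole Pareto front. In contrast, for $C^\infty$ objectives of two variables, the levels $t\geq3$ at which it is empty can be prescribed arbitrarily.

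\medskip
\noindent{\bf Keywords:} multi-objective optimization, $\alpha$BB method, piecewise convexification, existence of efficient solutions, counter-example

\section{Introduction}

Many multi-objective optimization problems arising in applications are non-convex, and their locally efficient solutions may be far from the Pareto front. Global methods for such problems commonly divide the feasible set and replace the objectives by convex functions on each piece. A basic question about any such method is whether the solutions of the convex problems represent the solutions of the original one.

The $\alpha$BB relaxation \cite{AMF} subtracts from an objective a concave quadratic that vanishes at the vertices of a box. Multi-objective branch and bound algorithms use it to compute lower bounds, see \cite{EKMS,NE}. Zhu, Tang and Yang \cite{ZTY} studied the family of relaxed problems as an object in its own right. After $t$ rounds of bisection, they take the union of the efficient sets of the $2^t$ convex sub-problems. They then define $\XE(t)$ as the set of points of this union that no other point of the union dominates for the original objectives. They prove that, for any $\varepsilon>0$, every point of $\XE(t)$ is $\varepsilon$-efficient when $t$ is large \cite[Theorem 3.4]{ZTY}. This inclusion is informative only if $\XE(t)\neq\emptyset$. In \cite[Section 3.1]{ZTY} they report that they have neither a proof of non-emptiness nor a counter-example, and they adopt it as a standing assumption. The difficulty does not arise in their sequel \cite{ZTY2}, which has a single objective, nor in algorithms that compare finitely many points. We know of no earlier answer.

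The question is related to the closedness of efficient sets. It is classical that the efficient set of a convex problem on a compact set is closed when there are two objectives, or when the objectives are strictly convex, and that it need not be closed for three objectives; see \cite{ABB,BS} and the references in \cite{BS}. A non-closed efficient set does not by itself make $\XE(t)$ empty. For that, \emph{every} minimal point of the closure of the union must be missing from the union. Moreover, the results of \cite{ZTY} concern large $t$. A counter-example to them being informative must therefore lose all these points at infinitely many levels, although the relaxations change with $t$.

The main work of this paper is to construct such examples and to determine in which classes of problems they exist. Our principal example consists of three quartic polynomials in three variables and has $\XE(t)=\emptyset$ for every $t\geq1$ (Theorem \ref{thm:quartic}). Our principal positive result is that real-analytic problems in two variables can fail at only finitely many levels (Theorem \ref{thm:analytic}). For $m$ variables and $p$ objectives, the following table gives necessary and sufficient conditions for the existence of a problem with $\XE(t)=\emptyset$ (Theorem \ref{thm:thresholds}).
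\begin{center}
\begin{tabular}{l|l|l}
objectives & for some $t$ & for infinitely many $t$\\ \hline
$C^2$ or $C^\infty$ & $m\geq2,\ p\geq3$ & $m\geq2,\ p\geq3$\\
real-analytic & $m\geq2,\ p\geq3$ & $m\geq3,\ p\geq3$\\
polynomial, degree $\leq q$ & $m\geq2,\ p\geq3,\ q\geq4$ & $m\geq3,\ p\geq3,\ q\geq4$
\end{tabular}
\end{center}
These statements refer to the bisection rule and the exact $\alpha$BB parameters with which $\XE(t)$ is defined in \cite{ZTY}. Overestimating the parameters of all objectives but one restores non-emptiness (Remark \ref{rem:inflate}). The finite algorithm in \cite[Section 4]{ZTY} is not affected by our examples.

The rest of the paper has four parts. Section 2 fixes the notation and recalls the piecewise convexification problem. Section 3 proves the non-emptiness results. Section 4 constructs the counter-examples and derives the table. Section 5 concludes.

\section{Preliminaries}

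We write $[p]=\{1,\dots,p\}$ and $e=(1,\dots,1)\in\mathbb R^p$. For $v,v'\in\mathbb R^p$, the relation $v\leqq v'$ means $v_j\leq v'_j$ for all $j$, and $v\prec v'$ means $v_j<v'_j$ for all $j$. The relation $v\preceq v'$ means $v\leqq v'$ and $v\neq v'$. Norms are Euclidean. Boxes are compact, have edges parallel to the axes, and have non-empty interior.

\subsection{Basic Definitions and Properties}

For a box $X\subset\mathbb R^m$ and functions $f_1,\dots,f_p\in C^2(\mathbb R^m)$, we consider
\[
(\mathrm{MOP})\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in X .
\]
We call (MOP) real-analytic if $f$ is real-analytic on a neighbourhood of $X$.

\begin{definition}
Let $g:K\to\mathbb R^p$. A point $y\in K$ \emph{dominates} $x\in K$ if $g(y)\preceq g(x)$. A point that is dominated by no point of $K$ is \emph{efficient} for $g$ on $K$. The set of efficient solutions of (MOP) is denoted by $\cX_E$.
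\end{definition}

\begin{lemma}[see \cite{Ehrgott}]\label{lem:basic}
Let $K$ be compact and let $g:K\to\mathbb R^p$ be continuous.

(i) For every $x\in K$ there is an efficient point $y$ with $g(y)\leqq g(x)$.

(ii) If $\lambda\geqq0$ and $x$ is the unique minimizer of $\sum_j\lambda_jg_j$ on $K$, then $x$ is efficient.
\end{lemma}

We also need the following standard consequence of the Weierstrass preparation theorem and Puiseux's theorem.

\begin{lemma}[see \cite{KP}]\label{lem:puiseux}
Let $A\not\equiv0$ be real-analytic on a disc centred at $0\in\mathbb R^2$, and let $\zeta_k\to0$ be distinct zeros of $A$. Then there is a real-analytic curve $\zeta:(-\tau_0,\tau_0)\to\mathbb R^2$ with $\zeta(0)=0$ such that, along a subsequence, $\zeta_k=\zeta(\tau_k)$ and $\tau_k\to0$.
\end{lemma}

\subsection{The Piecewise Convexification Problem}

We recall the construction of \cite{ZTY}. For a box $Y=[a,b]\subseteq X$ and $j\in[p]$, set
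\begin{align}
\alpha_j^Y&=\max\Big\{0,\,-\min_{x\in Y}\lambda_{\min}\big(\nabla^2f_j(x)\big)\Big\},\label{eq:alpha}\\
f_j^Y(x)&=f_j(x)+\frac{\alpha_j^Y}{2}\sum_{i=1}^m(a_i-x_i)(b_i-x_i).\label{eq:relax}
\end{align}
Each $f_j^Y$ is convex on $Y$. Let $E(Y)$ be the set of efficient points for $f^Y=(f_1^Y,\dots,f_p^Y)$ on $Y$.

Let $\mathbf Y^0=\{X\}$. The subdivision $\mathbf Y^{t+1}$ is obtained by halving the longest edge of every box of $\mathbf Y^t$, with ties resolved in favour of the smallest index. Thus $\mathbf Y^t$ is a grid of $2^t$ translates of one box, whose diameter $\omega_t$ tends to zero. We call $t$ the \emph{level}. The efficient solution set of the piecewise convexification problem is
\[
\XE(t)=\{x\in U(t):\ \nexists\,y\in U(t)\text{ with }f(y)\preceq f(x)\},\qquad U(t)=\bigcup_{Y\in\mathbf Y^t}E(Y).
\]
Put $\alpha=\max_j\alpha_j^X$, so that $\alpha_j^Y\leq\alpha$. On each $Y\in\mathbf Y^t$, formula \eqref{eq:relax} gives
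\begin{equation}\label{eq:error}
0\leq f_j-f_j^Y\leq\frac{\alpha\omega_t^2}{8},\qquad \|\nabla f_j-\nabla f_j^Y\|\leq\frac{\alpha\omega_t}{2}.
\end{equation}
For $v\in\mathbb R^p$, let $W(v)=\{x\in X: f(x)\leqq v\}$. Part (i) of the next lemma is the estimate behind \cite[Theorems 3.3 and 3.4]{ZTY}.

\begin{lemma}\label{lem:criteria}
(i) For every $x\in X$ there is $y\in U(t)$ with $f(y)\leqq f(x)+\frac18\alpha\omega_t^2e$.

(ii) If $U(t)\cap W(v)$ is non-empty and closed, then it contains a point of $\XE(t)$.

(iii) If $x^*\in\cl U(t)$ and $f(x^*)\prec f(x)$ for all $x\in U(t)$, then $\XE(t)=\emptyset$.
\end{lemma}
\begin{proof}
For (i), take $Y\in\mathbf Y^t$ containing $x$, apply Lemma \ref{lem:basic}(i) to $f^Y$, and use \eqref{eq:error}. For (ii), take a point that is efficient for $f$ on the compact set $U(t)\cap W(v)$. Any point of $U(t)$ dominating it would also lie in $W(v)$. For (iii), every $x\in U(t)$ is dominated by the points of $U(t)$ that are close enough to $x^*$.
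\end{proof}

\section{Non-emptiness of the Efficient Solution Set}

In this section we first describe how a limit of efficient points of a convex problem can fail to be efficient. We then identify classes of problems in which such limits cannot make $\XE(t)$ empty.

\subsection{Limits of Efficient Solutions}

The following lemma rests on directions along which some objectives are constant. The use of such directions to study efficiency in convex problems goes back at least to \cite{BBC}.

\begin{lemma}\label{lem:defect}
Let $K\subset\mathbb R^m$ be compact and convex, let $g_1,\dots,g_p$ be continuous and convex on $K$, and let $E$ be their efficient set. For every $x\in(\cl E)\setminus E$ there are $d\neq0$ and a proper subset $I$ of $[p]$ such that $x+2d\in K$ and
\begin{equation}\label{eq:defect}
g_j\text{ is constant on }[x,x+2d]\ \ (j\in I),\qquad g_j(x+d)<g_j(x)\ \ (j\notin I),
\end{equation}
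where $[x,x+2d]$ is the line segment. Every such pair $(d,I)$ has the following properties.

(i) The functions $g_j$, $j\in I$, have no common minimizer on $K$. In particular, $|I|\geq2$ and $p\geq3$.

(ii) If $K$ is a box and $g$ is $C^2$, then $(\nabla^2g_j)d=0$ on $[x,x+2d]$ for all $j\in I$. For at least one $j\in I$, this equality does not hold on the whole of $K$.
\end{lemma}
\begin{proof}
Let $x+2d$ dominate $x$, and put $I=\{j:g_j(x+d)=g_j(x)\}$. Convexity gives \eqref{eq:defect}, and $I\neq[p]$ because $g(x+2d)\neq g(x)$. Now consider any pair $(d,I)$ as in the statement, and choose $x^n\in E$ with $x^n\to x$.

(i) Suppose that $y^*\in K$ minimizes $g_j$ for all $j\in I$. Put $y=(1-\theta)(x+d)+\theta y^*$, with $\theta>0$ so small that $g_j(y)<g_j(x)$ for all $j\notin I$. For $j\in I$, convexity gives either $g_j(y)<g_j(x)$ or $g_j(y)=\min_Kg_j$. Hence $y$ dominates $x^n$ for large $n$, a contradiction.

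(ii) On the segment we have $d^\top(\nabla^2g_j)d=0$ for $j\in I$. The Hessian is positive semidefinite on $K$, so $(\nabla^2g_j)d=0$ there. Suppose that this equality holds on $K$ for all $j\in I$. Then $\langle\nabla g_j,d\rangle$ is constant on $K$, and the constant is zero. For large $n$ we have $x^n+d\in K$, because $x_i+d_i$ is interior to the $i$th edge of $K$ whenever $d_i\neq0$. For such $n$ we get $g_j(x^n+d)=g_j(x^n)$ for $j\in I$. By continuity, $g_j(x^n+d)<g_j(x^n)$ for $j\notin I$ and large $n$. This contradicts $x^n\in E$.
\end{proof}

When $K=Y$ and $g=f^Y$, we call $x$ a \emph{lost point} of $Y$. We call $(x,d,I)$ a \emph{defect} of $Y$, and $x+\mathbb Rd$ the \emph{line} of the defect.

\subsection{Non-emptiness at Every Level}

\begin{theorem}\label{thm:always}
The set $\XE(t)$ is non-empty for every $t\geq0$ in each of the following cases:

(i) $m=1$;

(ii) all objectives are polynomials of degree at most three;

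(iii) at most two objectives are non-convex on $X$.
\end{theorem}
\begin{proof}
In cases (i) and (ii) we show that no box $Y$ has a defect $(x,d,I)$. Then $U(t)$ is closed, and Lemma \ref{lem:criteria}(ii) applies with $v$ so large that $W(v)=X$.

If $m=1$, then for every $j\in I$ the convex function $f_j^Y$ has derivative zero at $x$. So $x$ is a common minimizer, contrary to Lemma \ref{lem:defect}(i).

In case (ii), let $j\in I$, and let $T$ be the third derivative of $f_j^Y$. It is a constant symmetric trilinear form. Differentiating $(\nabla^2f_j^Y)d=0$ along the segment gives $T[d,d,\cdot]=0$. Therefore
\[
d^\top\nabla^2f_j^Y(y)\,d=d^\top\nabla^2f_j^Y(x)\,d+T[d,d,y-x]=0\qquad(y\in Y).
\]
By positive semidefiniteness, $(\nabla^2f_j^Y)d=0$ on $Y$. This holds for all $j\in I$, contrary to Lemma \ref{lem:defect}(ii).

Consider case (iii). If $p\leq2$, then $U(t)$ is closed by Lemma \ref{lem:defect}(i). Otherwise we may assume that $f_3,\dots,f_p$ are convex on $X$, so that $f_j^Y=f_j$ for $j\geq3$. Let $\bar x$ be efficient for $(f_3,\dots,f_p)$ on $X$, and put
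\[
C=\{x\in X: f_j(x)\leq f_j(\bar x)\text{ for all }j\geq3\}.
\]
This set is compact and convex, it has the form $W(v)$, and $f_3,\dots,f_p$ are constant on it. A point of $Y$ that dominates a point of $Y\cap C$ for $f^Y$ belongs to $C$. Hence $E(Y)\cap C$ is the efficient set of $(f_1^Y,f_2^Y)$ on $Y\cap C$. This set is closed by Lemma \ref{lem:defect}(i), and it is non-empty whenever $Y\cap C$ is. Lemma \ref{lem:criteria}(ii) completes the proof.
\end{proof}

\subsection{Real-Analytic Problems in Two Variables}

Lost points do occur for real-analytic problems in the plane. However, they lie on finitely many lines that do not depend on the subdivision.

\begin{lemma}\label{lem:lines}
Let $m=2$ and let (MOP) be real-analytic. Then the defects of all boxes $Y\subseteq X$ together have only finitely many distinct lines.
\end{lemma}
\begin{proof}
Let $\Omega$ be a convex open neighbourhood of $X$ on which $f$ is analytic. Suppose that boxes $Y_k$ have defects $(x^k,d^k,I_k)$ with distinct lines $L_k$. After passing to a subsequence, $I_k=I$ is fixed, $x^k\to\bar x$, and the directions of $d^k$ converge. Choose orthonormal coordinates $(w,z)$ with origin $\bar x$ and with the $w$-axis in the limit direction. For large $k$,
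\[
L_k=\{z=\beta_k+\gamma_kw\},\qquad(\beta_k,\gamma_k)\to0 .
\]
By Lemma \ref{lem:defect}(ii) and analyticity, the equations
\begin{equation}\label{eq:eigen}
(\nabla^2f_j)\,d^k=-\alpha_j^{Y_k}d^k\qquad(j\in I)
\end{equation}
hold on $L_k\cap\Omega$, but they do not all hold on any non-empty open subset of $\Omega$.

Define $\kappa_j(\beta,\gamma)=\partial_{ww}f_j(0,\beta)+\gamma\,\partial_{wz}f_j(0,\beta)$, so that $\kappa_j(\beta_k,\gamma_k)=-\alpha_j^{Y_k}$. Fix a small $w_0>0$. For $(\beta,\gamma)$ in a small disc around $0$, consider the analytic equations
\begin{equation}\label{eq:family}
\nabla^2f_j(w,\beta+\gamma w)\binom1\gamma=\kappa_j(\beta,\gamma)\binom1\gamma\qquad(j\in I,\ |w|<w_0).
\end{equation}
They are satisfied by $(\beta_k,\gamma_k)$ for large $k$.

Suppose first that they hold on the whole disc. At each point near $\bar x$, the matrix $\nabla^2f_j$ with $j\in I$ then has an interval of eigendirections. So $\partial_{wz}f_j=0$ and $\partial_{ww}f_j=\partial_{zz}f_j$ near $\bar x$. These identities force all third derivatives to vanish. Thus $\nabla^2f_j$ is constant on $\Omega$, and \eqref{eq:eigen} holds on $\Omega$, which is impossible.

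Hence one of the scalar equations in \eqref{eq:family} is non-trivial. By Lemma \ref{lem:puiseux}, we may assume that $(\beta_k,\gamma_k)=(\beta(\tau_k),\gamma(\tau_k))$ for a non-constant analytic curve and distinct $\tau_k\to0$. By the identity theorem, all equations \eqref{eq:family} hold along this curve for small $|\tau|$. Put
\[
P(w,\tau)=(w,\ \beta(\tau)+\gamma(\tau)w).
\]
The Jacobian $\beta'+\gamma'w$ of $P$ is not identically zero, so the image of $P$ has non-empty interior.

For real coefficients $c_j$, let $\phi=\sum_{j\in I}c_jf_j$ and $\kappa(\tau)=\sum_{j\in I}c_j\kappa_j(\beta(\tau),\gamma(\tau))$. The second component of \eqref{eq:family} shows that $(\partial_z\phi)\circ P=n(\tau)+\kappa\gamma w$ for an analytic function $n$. Consequently,
\begin{equation}\label{eq:phi}
\partial_{ww}(\phi\circ P)=\kappa(1+\gamma^2),\qquad \partial_\tau(\phi\circ P)=(n+\kappa\gamma w)(\beta'+\gamma'w).
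\end{equation}
Computing $\partial_\tau\partial_{ww}(\phi\circ P)$ from both formulas gives $\kappa'(1+\gamma^2)=0$. So every $\kappa_j$ is constant along the curve, and $\kappa_j=-\alpha_j^{Y_k}\leq0$ for all large $k$. If $\gamma$ were constant, \eqref{eq:eigen} would hold on the image of $P$. Therefore $\gamma'\not\equiv0$.

Now choose the $c_j$ so that $\kappa=0$. The quadratic terms in \eqref{eq:relax} cancel, so $\phi=\sum_{j\in I}c_jf_j^{Y_k}$. By \eqref{eq:defect} and analyticity, $\phi$ is constant on $L_k\cap\Omega$. Thus $\partial_w(\phi\circ P)$ vanishes for every $\tau=\tau_k$, and hence identically. Differentiating the second formula in \eqref{eq:phi} with respect to $w$ gives $n\gamma'\equiv0$, so $n\equiv0$. It follows that $\phi\circ P$ is constant, and therefore $\phi$ is constant on $\Omega$.

Apply this to $\phi=f_j$ when $\kappa_j=0$, and to $\phi=f_i/\kappa_i-f_j/\kappa_j$ when $\kappa_i,\kappa_j<0$. Among the functions $f_j^{Y_k}$, $j\in I$, those with $\kappa_j=0$ are constant. The others agree up to positive factors and additive constants. They therefore have a common minimizer on $Y_k$, contrary to Lemma \ref{lem:defect}(i).
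\end{proof}

\begin{theorem}\label{thm:analytic}
Let $m=2$ and let (MOP) be real-analytic, with any number of objectives. For every $\varepsilon>0$ there is $t_\varepsilon$ such that, for all $t>t_\varepsilon$ and all $x\in X$, some $\hat x\in\XE(t)$ satisfies $f(\hat x)\leqq f(x)+\varepsilon e$. In particular, $\XE(t)$ is empty for at most finitely many $t$.
\end{theorem}
\begin{proof}
Let $N=f(\cX_E)$. Call $v\in N$ \emph{regular} if there is $\eta>0$ such that, for all large $t$, the set $W(v+\eta e)$ contains no lost point of any box of $\mathbf Y^t$. We first show that the regular points are dense in $N$.

Suppose that $v\in N$ is not regular. Then there are levels $t_k\to\infty$ and boxes $Y_k\in\mathbf Y^{t_k}$ with defects $(x^k,d^k,I_k)$ such that $f(x^k)\leqq v+e/k$. By Lemma \ref{lem:lines}, we may assume that all these defects have the same line $L$, the same unit direction $\nu=d^k/\|d^k\|$, and the same index set $I$. We may also assume that $x^k\to\bar x\in L\cap X$. Then $f(\bar x)\leqq v$, so $f(\bar x)=v$. By \eqref{eq:defect} and convexity, $\langle\nabla f_j^{Y_k}(x^k),\nu\rangle\leq0$, with equality for $j\in I$. Passing to the limit with \eqref{eq:error}, we obtain
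\begin{equation}\label{eq:slopes}
\langle\nabla f_j(\bar x),\nu\rangle\leq0\quad(j\in[p]),\qquad\langle\nabla f_j(\bar x),\nu\rangle=0\quad(j\in I).
\end{equation}

By analyticity, the set of $x\in L\cap X$ with $\langle\nabla f_j(x),\nu\rangle\leq0$ for all $j$ is a finite union of points and segments. On each of them all objectives are non-increasing in the direction $\nu$, so $f$ takes at most one value in $N$ there. There are only finitely many possible pairs $(L,\nu)$. Hence only finitely many points of $N$ are not regular.

Next we show that the non-regular point $v$ is not isolated in $N$. Suppose that it is. We claim that $f\geqq v$ on a neighbourhood of $\bar x$ in $X$. Indeed, let $y^n\to\bar x$ in $X$, and choose $v^n\in N$ with $v^n\leqq f(y^n)$. Every cluster point $v'$ of $(v^n)$ lies in $f(X)$ and satisfies $v'\leqq v$, so $v'=v$. Thus $v^n=v$ for large $n$, which proves the claim.

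For $j\in I$, Lemma \ref{lem:defect}(ii), analyticity and \eqref{eq:slopes} give
\[
f_j(\bar x+\tau\nu)=v_j-\tfrac12\alpha_j^{Y_k}\tau^2\qquad\text{whenever }\bar x+\tau\nu\in X .
\]
The segment $L\cap X$ has positive length, so the claim forces $\alpha_j^{Y_k}=0$. Hence $f_j^{Y_k}=f_j$ and $f_j(x^k)=v_j$ for $j\in I$. For large $k$ we have $f\geqq v$ on $Y_k$. Then $x^k$ is a common minimizer of the $f_j^{Y_k}$, $j\in I$, contrary to Lemma \ref{lem:defect}(i).

So the non-regular points form a finite set of non-isolated points of $N$, and the regular points are dense in $N$. By Lemma \ref{lem:basic}(i), the relatively open sets $\{x\in X: v\prec f(x)+\frac\varepsilon2e\}$, with $v$ regular, cover $X$. Choose a finite subcover, given by $v^1,\dots,v^r$. Choose $\eta\in(0,\varepsilon/2]$ that serves for all of these points in the definition of regularity. For large $t$, each set $U(t)\cap W(v^i+\eta e)$ is closed by regularity and non-empty by Lemma \ref{lem:criteria}(i). By Lemma \ref{lem:criteria}(ii), it contains a point of $\XE(t)$. One of these $r$ points serves as $\hat x$ for each $x\in X$.
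\end{proof}

\section{Counter-examples and Sharp Thresholds}

In this section we construct problems to which Lemma \ref{lem:criteria}(iii) applies. Their $\alpha$BB parameters are computed by means of one identity. If $\phi$ is a $C^2$ function and $\psi$ is an affine function of one variable, then
\begin{equation}\label{eq:square}
(\phi^2\psi^2)''=2(\phi\psi'+2\phi'\psi)^2+(2\phi\phi''-6\phi'^2)\psi^2\geq(2\phi\phi''-6\phi'^2)\psi^2 .
\end{equation}

\subsection{A Quartic Problem in Three Variables}

We write points of $\mathbb R^3$ as $(x,z)$ with $x=(x_1,x_2)$. Let $X=[0,\frac1{32}]^2\times[0,1]$, and define
\[
G(x,z)=8(1-z)^2(x_1+x_2)^2+4z^2(x_1+2x_2)^2,\qquad\Phi(x,z)=G(x,z)-\|x\|^2 .
\]
The objectives are $f_j=\Phi+\rho_j(z)$, where
\begin{equation}\label{eq:example}
\rho_1(z)=\tfrac34z(1-z),\qquad\rho_2(z)=z^2(1-z)^2,\qquad\rho_3(z)=2z(1-z).
\end{equation}
All three objectives attain their minimum over $X$ at $(0,0,0)$ and at $(0,0,1)$. Bisection produces two shapes of rectangles in the $x$-plane, and each of these two vertices will deal with one shape.

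\begin{theorem}\label{thm:quartic}
For this problem, $\XE(t)=\emptyset$ for every $t\geq1$.
\end{theorem}
\begin{proof}
Fix $t\geq1$, and let $h_1,h_2,h_3$ be the edge lengths of the boxes of $\mathbf Y^t$. The first five bisections halve the $z$-edge. After that, the edges $x_1,x_2,z$ are halved in turn. Hence
\[
h_1\leq h_2\leq h_3\leq\tfrac12,\qquad h_2\in\{h_1,2h_1\}.
\]
Define an index $i$, a height $z^*$, a vector $d\in\mathbb R^2$ and a function $c$ by
\[
\begin{array}{lllll}
h_2=h_1: & i=1, & z^*=0, & d=(1,-1), & c(z)=8(1-z)^2+4z^2;\\[2pt]
h_2=2h_1: & i=2, & z^*=1, & d=(-2,1), & c(z)=8(1-z)^2+16z^2 .
\end{array}
\]
In both cases $h_1d_1+h_2d_2=0$, and $c(z)$ is the coefficient of $x_i^2$ in $G$. On $[0,1]$ we have $c>2$, and $z^*$ is the unique maximizer of $c$.

Let $\xi(z)$ be the point at height $z$ with $x_i=h_i/(2c(z))$ and $x_{3-i}=0$. Put
\[
\mu(z)=\Phi(\xi(z))=\Big(1-\frac1{c(z)}\Big)\frac{h_i^2}{4c(z)},\qquad\xi^*=\xi(z^*),\qquad\mu^*=\mu(z^*).
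\]
The function $(c-1)/c^2$ is strictly decreasing for $c\geq2$. Therefore
\begin{equation}\label{eq:mu}
\mu(z)>\mu^*\ \ (z\neq z^*),\qquad f(\xi^*)=\mu^*e,\qquad\mu^*<G(\xi^*)\leq\frac{h_1^2}{16}.
\end{equation}
We show that $\xi^*$ satisfies the hypotheses of Lemma \ref{lem:criteria}(iii).

\emph{Step 1: the relaxations on the end boxes.} By an end box we mean $Y=[0,h_1]\times[0,h_2]\times[z_-,z_+]$, where $[z_-,z_+]$ is $[0,h_3]$ or $[1-h_3,1]$. By \eqref{eq:square}, the second derivative of $G$ at a point of $X$ in a direction $(\dot x,\dot z)$ is at least
\[
-6\big(8(x_1+x_2)^2+4(x_1+2x_2)^2\big)\dot z^2\geq-\frac{408}{1024}\,\dot z^2\geq-\frac25\,\dot z^2 .
\]
Also $\rho_1''=-\frac32$ and $\rho_2''\geq-1$. For $j=1,2$, the second derivative of $f_j+\|x\|^2+z^2$ in this direction is thus at least $\dot z^2/10$, and so $\alpha_j^Y\leq2$. This second derivative is zero at $z=0$ in the direction $(1,-1,0)$, and at $z=1$ in the direction $(-2,1,0)$. Hence $\alpha_1^Y=\alpha_2^Y=2$ on both end boxes. Since $\partial_{zz}f_3=-4$ at $x=0$, the number $\theta=\alpha_3^Y/2-1$ is positive.

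With $\Psi=G-h_1x_1-h_2x_2$ and $\pi(z)=(z-z_-)(z-z_+)$, we obtain
\begin{equation}\label{eq:endbox}
\begin{aligned}
f_j^Y&=\Psi+\rho_j+\pi\qquad(j=1,2),\\
f_3^Y&=\Psi+\theta\big(\|x\|^2-h_1x_1-h_2x_2\big)+\rho_3+(1+\theta)\pi .
\end{aligned}
\end{equation}
Furthermore, $\langle\nabla_x\Psi,d\rangle$ equals $-8z^2(x_1+2x_2)$ if $i=1$, and $-16(1-z)^2(x_1+x_2)$ if $i=2$. Thus
\begin{equation}\label{eq:monotone}
\langle\nabla_x\Psi,d\rangle\leq0\text{ on }X,\quad\text{with equality when }z=z^* .
\end{equation}

\emph{Step 2: $\mu^*e\prec f(x,z)$ for every $(x,z)\in U(t)$.} On $X$ we have $G\geq2\|x\|^2$, so $\Phi\geq\|x\|^2$. We also have $\rho_j\geq\rho_2\geq0$ for all $j$. If $x_1\geq h_1$ or $x_2\geq h_2$, then $f_j\geq h_1^2>\mu^*$. If $h_3\leq z\leq1-h_3$, then $f_j\geq\rho_2\geq h_3^2/4>\mu^*$.

In the remaining case, $x_1<h_1$, $x_2<h_2$, and the only box containing $(x,z)$ is an end box $Y$. So $(x,z)\in E(Y)$. We claim that
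\begin{equation}\label{eq:necessary}
\partial_{x_i}G(x,z)\geq h_i,\qquad\langle x,d\rangle\geq0,\qquad\langle x,d\rangle=0\ \text{ if }z=z^* .
\end{equation}
If $\partial_{x_i}G<h_i$, then $2x_i\leq2c(z)x_i\leq\partial_{x_i}G<h_i$. By \eqref{eq:endbox}, a small increase of $x_i$ then decreases all three relaxed objectives. If $\langle x,d\rangle<0$, a small step in the direction $(d,0)$ stays in $Y$, because the coordinate that decreases is positive. By \eqref{eq:endbox} and \eqref{eq:monotone}, this step decreases $f_3^Y$ and increases neither $f_1^Y$ nor $f_2^Y$. If $z=z^*$ and $\langle x,d\rangle>0$, the same is true of a small step in the direction $(-d,0)$. Each case contradicts efficiency, which proves \eqref{eq:necessary}.

Next we check that
\begin{equation}\label{eq:cone}
G(x,z)\geq c(z)\|x\|^2,\quad\text{with strict inequality if }x_1x_2>0 .
\end{equation}
For $i=1$, this follows from $(x_1+2x_2)^2\geq(x_1+x_2)^2=\|x\|^2+2x_1x_2$. For $i=2$, we use in addition that $(x_1+2x_2)^2=4\|x\|^2+x_1(4x_2-3x_1)$, and that $x_2\geq2x_1$ by \eqref{eq:necessary}.

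The Cauchy--Schwarz inequality for the positive semidefinite form $G(\cdot,z)$ gives $h_i^2\leq(\partial_{x_i}G)^2\leq4c(z)G$. Together with \eqref{eq:cone}, this yields
\[
f_j(x,z)\geq\Phi(x,z)\geq\Big(1-\frac1{c(z)}\Big)G(x,z)\geq\mu(z)\geq\mu^* .
\]
If $z\neq z^*$, the last inequality is strict. If $z=z^*$, then \eqref{eq:necessary} gives $x\neq0$ and $\langle x,d\rangle=0$. Hence $x_1x_2>0$, and the second inequality is strict.

\emph{Step 3: $\xi^*\in\cl U(t)$.} Let $Y$ be the end box containing $\xi^*$. Let $D=\partial_z$ if $z^*=0$, and $D=-\partial_z$ if $z^*=1$. At $\xi^*$ we have $DG=-2G$, $D\pi=-h_3$, $D\rho_1=\frac34$ and $D\rho_2=0$. By \eqref{eq:mu} and $h_3\leq\frac12$,
\[
Df_1^Y(\xi^*)=\tfrac34-h_3-2G(\xi^*)>0,\qquad Df_2^Y(\xi^*)=-h_3-2G(\xi^*)<0 .
\]
For each $z\in(0,1)$ close to $z^*$, we can therefore choose $\lambda\in(0,1)$ such that $H=\lambda f_1^Y+(1-\lambda)f_2^Y$ satisfies $\partial_zH(\xi(z))=0$. At $\xi(z)$ we also have $\partial_{x_i}H=\partial_{x_i}\Psi=0$. Since $d_{3-i}<0$, \eqref{eq:monotone} then gives $\partial_{x_{3-i}}H\geq0$, and $x_{3-i}$ is at its lower bound. So $\xi(z)$ minimizes the convex function $H$ on $Y$.

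This minimizer is unique. By Step 1, $H$ is strictly convex along every segment with $\dot z\neq0$. At a fixed height in $(0,1)$, the form $G(\cdot,z)$ is positive definite. By Lemma \ref{lem:basic}(ii), $\xi(z)\in E(Y)$. Letting $z\to z^*$ gives $\xi^*\in\cl U(t)$, and Lemma \ref{lem:criteria}(iii) completes the proof.
\end{proof}

\begin{remark}\label{rem:inflate}
For an arbitrary (MOP), suppose that on each box all but one of the parameters \eqref{eq:alpha} are replaced by strictly larger numbers. Then all but one of the relaxed objectives are strictly convex, so a defect would have $|I|\leq1$. By Lemma \ref{lem:defect}(i), $U(t)$ is closed, and hence $\XE(t)\neq\emptyset$. Leaving two parameters exact is not safe. The proof of Theorem \ref{thm:quartic} uses only $\alpha_3^Y>2$, so its conclusion survives any enlargement of $\alpha_3^Y$.
\end{remark}

\subsection{Problems in Two Variables}

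We now show that Theorem \ref{thm:analytic} fails for $C^\infty$ objectives. We also show that, even for quartics on a fixed box, there is no bound on the levels at which $\XE(t)$ can be empty. Both examples come from one model.

Let $Q=[0,\sqrt2]^2$, and put $s=s(u)=u_1+\sqrt2\,u_2$, so that $0\leq s<4$ on $Q$. Let $\sigma\in C^\infty(\mathbb R)$ satisfy
\begin{equation}\label{eq:sigma}
|\sigma|,\ |\sigma'|,\ |\sigma''|\leq\tfrac12\quad\text{on }[0,4].
\end{equation}
Define $F=(F_1,F_2,F_3)$ by
\[
F_1=4s^2+\sigma(s)^2u_2^2-\|u\|^2,\quad F_2=2s^2-\|u\|^2,\quad F_3=4\big(u_1+\tfrac43u_2\big)^2-\|u\|^2 .
\]
We have $s^2-\|u\|^2=2\sqrt2\,u_1u_2+u_2^2$ and $F_3-3s^2=(\frac{32}3-6\sqrt2)u_1u_2+\frac19u_2^2$. Hence, on $Q$,
\begin{equation}\label{eq:model}
F(u)=s^2(3,1,3)\ \text{ if }u_2=0,\qquad s^2(3,1,3)\prec F(u)\ \text{ if }u_2>0 .
\end{equation}

\begin{lemma}\label{lem:model}
Let $R=[0,h_1]\times[0,h_2]\subseteq Q$ and $s_*=h_1/8$. Suppose that $\sigma$ has a zero in $[0,s_*]$ and that $\sigma(s_*)\sigma'(s_*)=0$. Let $E(R)$ be the efficient set of the relaxation $F^R$.

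(i) Every point of $E(R)$ satisfies $s\geq s_*$.

(ii) Suppose also that $h_2=\sqrt2\,h_1$ and that $\sigma$ has no zero in some interval $(s_*,s_*+\delta)$ with $\delta>0$. Then $(s_*,0)\in\cl E(R)$, and $(s_*,0)\in E(R)$ if and only if $\sigma(s_*)\neq0$.
\end{lemma}
\begin{proof}
By \eqref{eq:square}, \eqref{eq:sigma} and $u_2^2\leq2$, the second derivative of $4s^2+\sigma(s)^2u_2^2$ in any direction is at least $8\dot s^2-4\dot s^2\geq0$ on $Q$. Its Hessian is singular at $(r,0)$ when $\sigma(r)=0$, and $R$ contains such a point. So $\alpha_1^R=2$. The functions $F_2+\|u\|^2$ and $F_3+\|u\|^2$ are squares of linear forms, so $\alpha_2^R=\alpha_3^R=2$. Thus
\[
F_j^R=F_j+\|u\|^2-h_1u_1-h_2u_2\qquad(j=1,2,3).
\]

(i) We have $\partial_{u_1}F_1^R=8s+2\sigma(s)\sigma'(s)u_2^2-h_1$. For fixed $u_2$, this expression is strictly increasing in $s\in[0,4]$ by \eqref{eq:sigma}, and it vanishes at $s_*$. The derivatives $\partial_{u_1}F_2^R$ and $\partial_{u_1}F_3^R$ are at most $8s-h_1$. So if $s<s_*$, all three derivatives are negative and $u_1<h_1$. Such a point is not efficient.

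(ii) Here $h_1u_1+h_2u_2=h_1s$. Given $r\in[s_*,2s_*)$, choose $\lambda\in(0,1]$ with $(4+4\lambda)r=h_1$. If $\sigma(r)\neq0$, then $(r,0)$ is the unique minimizer of
\[
\lambda F_1^R+(1-\lambda)F_2^R=(2+2\lambda)s^2-h_1s+\lambda\sigma(s)^2u_2^2 ,
\]
and so it belongs to $E(R)$. This shows that $(s_*,0)\in\cl E(R)$, and that $(s_*,0)\in E(R)$ if $\sigma(s_*)\neq0$. If $\sigma(s_*)=0$, then moving from $(s_*,0)$ to $(0,s_*/\sqrt2)$ leaves $F_1^R$ and $F_2^R$ unchanged and lowers $F_3^R$ by $\frac49s_*^2$.
\end{proof}

\begin{theorem}\label{thm:planar}
Let $X=[0,\sqrt2]\times[0,1]$ and $p=3$.

(i) For each $t\geq0$ there is a problem with one quartic and two quadratic objectives such that $\XE(t)=\emptyset$.

(ii) For each set $S\subseteq\{3,4,\dots\}$ there is a problem with $C^\infty$ objectives such that, for $t\geq3$, we have $\XE(t)=\emptyset$ if and only if $t\in S$.
\end{theorem}
\begin{proof}
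Put $\eta_t=2^{-t/2}$ and $s_t=\eta_t/8$. The boxes of $\mathbf Y^t$ have edges $\eta_t$ and $\sqrt2\,\eta_t$. The shorter one is the $x_2$-edge for even $t$, and the $x_1$-edge for odd $t$. The isometries
\[
\iota_0(x)=(x_2,x_1),\qquad\iota_1(x)=(\sqrt2-x_1,x_2)
\]
map $X$ into $Q$ and commute with the relaxation \eqref{eq:relax}. For $l=0,1$, let $Y_l$ be the box of $\mathbf Y^t$ containing the vertex $\iota_l^{-1}(0)$. Let $k\in\{0,1\}$ have the parity of $t$. Then
\[
\iota_k(Y_k)=[0,\eta_t]\times[0,\sqrt2\,\eta_t],\qquad\iota_{1-k}(Y_{1-k})=[0,\sqrt2\,\eta_t]\times[0,\eta_t].
\]
On every box of $\mathbf Y^t$ other than $Y_l$, we have $s\circ\iota_l\geq\eta_t$. Put $x^*=\iota_k^{-1}(s_t,0)$. This point lies in $Y_k$ and in no other box.

(i) Take $\sigma(s)=(s-s_t)/8$ and $f=F\circ\iota_k$. Lemma \ref{lem:model} applies to $\iota_k(Y_k)$. It shows that $s\circ\iota_k\geq s_t$ on $U(t)$, and that $x^*\in(\cl U(t))\setminus U(t)$. By \eqref{eq:model}, $f(x^*)\prec f(x)$ for all $x\in U(t)$. Now apply Lemma \ref{lem:criteria}(iii).

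(ii) Let $\sigma_0(s)=\exp(-1/s)\sin^2(2\pi\log_2s)$ for $s>0$, and $\sigma_0(s)=0$ for $s\leq0$. For each integer $n\geq3$ with $n\notin S$, choose a smooth function $\psi_n\geq0$ that is supported in $(s_{n+1},s_{n-1})$ and has a positive maximum at $s_n$. Scale it so that its derivatives of orders $0,\dots,n$ are bounded by $2^{-n}$. Let $\sigma$ be a positive multiple of $\sigma_0+\sum_n\psi_n$ that satisfies \eqref{eq:sigma}. Then $\sigma$ is smooth and $\sigma(0)=0$. For all $n\geq0$, we have $\sigma'(s_n)=0$ and $\sigma>0$ on $(s_{n+1},s_n)$. For $n\geq3$, we have $\sigma(s_n)=0$ exactly when $n\in S$.

Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\sqrt2/3]$ and $0$ on $[2\sqrt2/3,\infty)$. Define
\[
f(x)=\chi(x_1)F(\iota_0(x))+(1-\chi(x_1))F(\iota_1(x)).
\]
Let $t\geq3$. The $x_1$-edges are at most $\sqrt2/4$, so $f=F\circ\iota_l$ near $Y_l$ for $l=0,1$. Applying Lemma \ref{lem:model}(i) to both boxes, and using $\eta_t>s_{t-1}$ for the others, we get
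\[
s\circ\iota_k\geq s_t,\qquad s\circ\iota_{1-k}\geq s_{t-1}>s_t\qquad\text{on }U(t).
\]
For $x\in U(t)\setminus\{x^*\}$, \eqref{eq:model} now gives $f(x^*)=s_t^2(3,1,3)\prec F(\iota_l(x))$ for $l=0,1$. Hence $f(x^*)\prec f(x)$. By Lemma \ref{lem:model}(ii), $x^*\in\cl U(t)$, and $x^*\in U(t)$ exactly when $t\notin S$. So $\XE(t)=\{x^*\}$ for $t\notin S$, and $\XE(t)=\emptyset$ for $t\in S$.
\end{proof}

\subsection{Sharp Thresholds}

We conclude this section by combining the examples with the results of Section 3. In the following theorem, the box $X$ is part of the problem.

\begin{theorem}\label{thm:thresholds}
Consider problems (MOP) with $m$ variables and $p$ objectives.

(i) There is a $C^2$ problem with $\XE(t)=\emptyset$ for some $t$ if and only if $m\geq2$ and $p\geq3$. In that case there is a $C^\infty$ problem with $\XE(t)=\emptyset$ for all $t\geq3$. Moreover, for each given $t\geq0$ there is a polynomial problem of degree four with $\XE(t)=\emptyset$.

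(ii) There is a real-analytic problem with $\XE(t)=\emptyset$ for infinitely many $t$ if and only if $m\geq3$ and $p\geq3$. In that case there is a polynomial problem of degree four with $\XE(t)=\emptyset$ for all $t\geq1$.

(iii) In neither statement can degree four be replaced by a lower degree.
\end{theorem}
\begin{proof}
The necessity of the conditions, and statement (iii), follow from Theorems \ref{thm:always} and \ref{thm:analytic}. Theorems \ref{thm:quartic} and \ref{thm:planar} give the examples for the smallest $m$ and $p$. Repeating an objective does not change $\XE(t)$, so it remains to add variables.

Given a problem on $X$, let $\widetilde X=X\times[0,\ell]^n$ and
\[
\tilde f_j(x,y)=f_j(x)+(1+\alpha\ell)(y_1+\dots+y_n).
\]
The parameters \eqref{eq:alpha} of $\tilde f$ on a box $Y\times Z$ equal those of $f$ on $Y$. Each relaxed objective is the sum of $f_j^Y(x)$ and a function of $y$ that is strictly increasing in every $y_i$. So the efficient set on $Y\times Z$ is $E(Y)\times\{a^Z\}$, where $a^Z$ is the lower vertex of $Z$.

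The subdivision of $\widetilde X$ at level $t$ is the product of $\mathbf Y^{t'}$ and a grid of $[0,\ell]^n$. Here $t'$ counts the bisections of $x$-edges among the first $t$. It follows that the efficient solution set of the new piecewise convexification problem is $\XE(t')\times\{0\}$. For any given $T$, a sufficiently small $\ell$ ensures that $t'=t$ for $t\leq T$, and hence that $t'\geq T$ for $t\geq T$. Taking $T=1$, $T=3$, or $T$ equal to the given level transfers the three examples.
\end{proof}

\section{Conclusions}

The assumption $\XE(t)\neq\emptyset$ in \cite{ZTY} does not follow from smoothness, and refining the subdivision need not make it true. For three quartic objectives in three variables, the set can be empty at every level $t\geq1$. Every positive-level inclusion of this set in the $\varepsilon$-efficient set is then vacuous. Among polynomial problems that fail at infinitely many levels, this example has the smallest possible number of variables, number of objectives and degree. In two variables the answer depends on regularity: real-analytic problems fail at only finitely many levels, whereas smooth problems can fail on any prescribed set of levels $t\geq3$.

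Every failure requires two relaxed objectives that are constant on a common segment. The assumption can therefore be dispensed with by adding an arbitrarily small positive number to the $\alpha$BB parameters of all objectives but one.

\end{document}
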